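# Capacity of Gaussian Channels with Noisy Feedback to Within an Exponentially Small Gap at High Power or Strong Feedback Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a colored Gaussian channel whose output is fed back through additive Gaussian noise. Li and Elia bounded its capacity from above and conjectured that their bound is exact. We first prove an n-block bound that compares arbitrary encoders with a linear one. We then assume stationary noises with positive spectra of Sobolev smoothness above one, input power $P\ge P_0>0$, and a feedback noise spectrum scaled by $\sigma^2\ge1$. For large $P\sigma^2$, the capacity exceeds the best linear rate by at most $e^{-\Omega(P\sigma^2)}$. If the forward noise is not white, feedback gains $\Theta(1/(P^2\sigma^2))$ in this regime, and the Li–Elia bound is too large by $\Omega(1/(P\sigma^2))$, so the conjecture is false. If, in addition, the water level at power $P_0$ lies above the whole noise spectrum, the excess over the best linear rate is $e^{-\Theta(P\sigma^2)}$.

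## I. Introduction

A message $M$ is sent over the forward channel

$$Y_i=X_i+W_i,\qquad i=1,2,\dots$$

and the encoder observes the outputs through the feedback link

$$Z_i=Y_i+V_i .$$

The noises $\{W_i\}$ and $\{V_i\}$ are zero-mean Gaussian processes, independent of each other and of $M$. The inputs obey

$$\frac1n\sum_{i=1}^n\mathbb E X_i^2(M,Z^{i-1})\le P .$$

Put $U_i=W_i+V_i=Z_i-X_i$. An encoder is then an arbitrary rule $X_i=X_i(M,U^{i-1})$. Our aim is to determine the capacity $C_{fb}^{noise}$, the supremum of the rates achievable with vanishing average error probability.

For stationary noise, the two extreme cases are well understood. With no feedback, water-filling gives

$$C_0=\frac12\int\log\frac{\max\{\lambda_0,\mathbb S_w\}}{\mathbb S_w},\qquad \int(\lambda_0-\mathbb S_w)^+=P .$$

With perfect feedback, Cover and Pombra [2] showed that a Gaussian codeword plus a linear function of the past noise is optimal, and Kim [3] found the spectral form of their result. Convex programs and optimal codes for rational spectra are given in [4], [5].

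Much less is known between these extremes. Error exponents and linear codes for white noise are studied in [6]–[8]. For colored noise, [9] and [10] bound the best rate of the Cover–Pombra scheme, which is the value of a nonconvex problem. The best published converse for arbitrary encoders that we know of is that of Li and Elia [1]:

$$C_{fb}^{noise}\le\bar C_{fb}^{noise}=\sup_{\mathbb S_s,\mathbb B}\ \frac12\int\log\frac{\mathbb S_s+|1+\mathbb B|^2\mathbb S_w}{\mathbb S_w},\tag{1}$$

where $\mathbb S_s\ge0$, the filter $\mathbb B$ is strictly causal, and $\int(\mathbb S_s+|\mathbb B|^2\mathbb S_u)\le P$. Their proof reveals the feedback noise to the decoder. They conjectured that (1) is an equality.

Here we bound the capacity without revealing that noise. Let $\mathbb S_v=\sigma^2\mathbb S_0$ with $\sigma\ge1$, and let $P\ge P_0>0$. Assume that $\mathbb S_w$ and $\mathbb S_0$ are positive and have Sobolev smoothness above one, as all positive rational spectra do. Let $C^{lin}$ be the best linear rate. For large $P\sigma^2$ we prove

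$$e^{-c_2P\sigma^2}\ \le\ C_{fb}^{noise}-C^{lin}\ \le\ 3e^{-c_1P\sigma^2}.\tag{2}$$

The left inequality also assumes that $\mathbb S_w$ is not constant and that $P_0+\int\mathbb S_w>\max\mathbb S_w$. The regime includes any fixed feedback noise at high power and any fixed power at strong feedback noise. In it we also identify an optimal linear filter, compute the leading term of the feedback gain, and disprove the conjecture of [1]. We do not evaluate the constants, and we do not treat the limit $\sigma\to0$.

Several ingredients are classical: Shannon strategies [11], the bound on capacity through an auxiliary output law [12], the bound on conditional entropy through an auxiliary posterior [13], and Hellinger estimates for predictable shifts [14]. Sending a quantized version of causally known noise goes back to Willems [15]. The main new step is the entropy inequality of Theorem 1.

*Notations:* Logarithms are natural, $x^+=\max\{x,0\}$, and $\int f=\frac1{2\pi}\int_{-\pi}^{\pi}f(e^{i\theta})d\theta$. Covariance matrices are written $\mathbf K$ and spectra $\mathbb S$, so $\mathbb S_u=\mathbb S_w+\mathbb S_v$. Functions $f=\sum_kf_ke^{ik\theta}$ on the circle have real coefficients. The strictly causal part is $[f]_+=\sum_{k\ge1}f_ke^{ik\theta}$, and $f$ is anticausal if $[f]_+=0$. A Borel map between sequences is strictly causal if its $i$th output depends only on inputs before time $i$. We write $x^i=(x_1,\dots,x_i)$ and omit the superscript $n$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Scalar functions act on symmetric matrices through their eigenvalues. Each section specifies what the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend on.

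## II. Preliminaries

This section collects the definitions and known facts used later.

**Definition 1.** The n-block capacity $C_{fb,n}^{noise}$ is the supremum of $\frac1nI(M;Y)$ over all random elements $M$ independent of the noises and all encoders $X_i(M,U^{i-1})$ with $\mathbb E\|X\|^2\le nP$. The value $C_n^{lin}$ is the same supremum restricted to $M=S$ and $X=S+\mathbf BU$, with $S$ a random vector and $\mathbf B$ strictly lower triangular.

The next lemma is a standard use of Shannon strategies. Its proof is in Appendix A.

**Lemma 1.** *If the noises are stationary with continuous positive spectra, then $C_{fb}^{noise}=\lim_nC_{fb,n}^{noise}$.*

**Definition 2.** The Hellinger distance between laws $\mathcal P,\mathcal Q$ with densities $p,q$ is $\mathsf H(\mathcal P,\mathcal Q)=\|\sqrt p-\sqrt q\|_{L^2}$.

It is a metric, it does not increase under marginalization, and $\mathsf H^2(\mathcal P,\mathcal Q)\le D(\mathcal P\|\mathcal Q)$. For $0\le F\le1$, the triangle inequality gives

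$$\sqrt{\mathbb E_{\mathcal P}F}\le\sqrt{\mathbb E_{\mathcal Q}F}+\mathsf H(\mathcal P,\mathcal Q).\tag{3}$$

We need a Gaussian case of the estimates in [14, Ch. IV–V]. Appendix B gives a direct proof.

**Lemma 2.** *Let $\Gamma$ be a Gaussian vector with covariance $\mathbf K>0$. For a strictly causal map $s$, let $\mathcal P_s$ be the law of the solution of $\Omega=\Gamma+s(\Omega)$. For two such maps put $\beta=\mathbb E_{\mathcal P_s}\min\{1,(s-t)^T\mathbf K^{-1}(s-t)\}$. Then*

$$\beta/30\le\mathsf H^2(\mathcal P_s,\mathcal P_t)\le10\beta .$$

**Lemma 3.** *Let $\Gamma,\Gamma'$ be jointly Gaussian vectors with the same law, whose joint covariance has eigenvalues in $[a,b]$ with $a>0$. For square-integrable $\phi$,*

$$\operatorname{Var}\phi(\Gamma)\le\frac b{2a}\,\mathbb E\big(\phi(\Gamma)-\phi(\Gamma')\big)^2 .$$

*Proof.* The maximal correlation $\varrho$ of jointly Gaussian vectors is attained by linear functions [16]. If $x^T\Gamma$ and $y^T\Gamma'$ have unit variance, their difference has variance at least $a(\|x\|^2+\|y\|^2)\ge2a/b$. Thus $1-\varrho\ge a/b$. The expectation in the lemma is at least $2(1-\varrho)\operatorname{Var}\phi(\Gamma)$. ∎

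**Definition 3.** For a matrix $\mathbf A$, let $\|\mathbf A\|_*=\sum_k(1+|k|)^{1/2}\sup_i|A_{i,i+k}|$.

This norm is submultiplicative and dominates the operator norm.

**Lemma 4** (Baskakov [17]). *If a matrix indexed by $\mathbb Z$ has $\|\mathbf A\|_*<\infty$ and is invertible on $\ell^2(\mathbb Z)$, then $\|\mathbf A^{-1}\|_*<\infty$.*

**Definition 4.** The Sobolev space $\mathcal H^\nu$ has the norm $\|f\|_\nu^2=\sum_k(1+|k|)^{2\nu}f_k^2$.

For $1<\nu<3/2$ it has the following properties, with constants depending on $\nu$.

1. It is a Banach algebra, its closed balls are compact in the uniform norm, and $\sum_k(1+|k|)^{1/2}|f_k|\lesssim\|f\|_\nu$.
2. Composition with a smooth function maps bounded sets of real functions to bounded sets [18, Thm. 2.87].
3. For real $f$, $\||f|\|_\nu\lesssim\|f\|_\nu$ (Bourdaud and Meyer [19]).

The last two are usually stated on the line. They pass to the circle by smooth nonnegative cutoffs.

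Finally, let $T_n(f)=(f_{i-j})_{i,j\le n}$. For continuous $f$, write $\mathbf A_n\sim f$ if $\sup_n\|\mathbf A_n\|<\infty$ and $\|\mathbf A_n-T_n(f)\|_F^2=o(n)$. This relation respects sums, products and transposes, and it implies $\frac1n\operatorname{tr}\mathbf A_n\to\int f$ [20]. By polynomial approximation, it also respects continuous functions of symmetric matrices.

## III. Bounding the N-block Capacity by a Linear Rate

We first bound the output entropy of an arbitrary encoder from below (Theorem 1). We then turn this into a bound on the n-block capacity (Theorem 2). Stationarity is not needed.

Throughout this section, $\mathbf B$ is strictly lower triangular, $\sigma\ge1$, and

$$\kappa^{-1}\mathbf I\le\mathbf K_w\le\kappa\mathbf I,\qquad \kappa^{-1}\mathbf I\le\sigma^{-2}\mathbf K_v\le\kappa\mathbf I,\qquad\|\mathbf B\|\le\frac1{2\sigma}.\tag{4}$$

Constants depend only on $\kappa$. In particular, they do not depend on $n$.

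In the linear scheme $X=S+\mathbf BU$, the decoder faces the noise

$$G=W+\mathbf BU,\qquad\mathbf K_g=(\mathbf I+\mathbf B)\mathbf K_w(\mathbf I+\mathbf B)^T+\mathbf B\mathbf K_v\mathbf B^T .$$

Regressing $V$ on $G$ gives

$$V=\mathbf AG+\mathbf L\xi,\qquad\mathbf A=\mathbf K_v\mathbf B^T\mathbf K_g^{-1},$$

where $\mathbf L$ is lower triangular and $\xi\sim N(0,\mathbf I)$ is independent of $G$.

Call a Gaussian vector *regular* if the eigenvalues of its covariance lie between two positive constants. Regularity is preserved by dropping coordinates and by conditioning on coordinates. By (4), the map $(W,V/\sigma)\mapsto(G,V/\sigma)$ and its inverse have bounded norm. Hence $(G,V/\sigma)$ is regular, and

$$\|\mathbf A\|\lesssim\sigma,\qquad\|\mathbf L\|\lesssim\sigma,\qquad\|\mathbf L^{-1}\|\lesssim1/\sigma.\tag{5}$$

**Theorem 1.** *There is $c_0=c_0(\kappa)>0$ with the following property. Assume (4), $\Lambda\ge1$ and $\Lambda\|\mathbf A\|_*\le c_0\sigma$. Let $\Delta=f(U)$ be square integrable, with $f$ strictly causal. Then*

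$$h(G+\Delta)\ge h(G)+\mathbb E\langle\Delta,\mathbf K_g^{-1}G\rangle-\frac{\mathcal T}{\Lambda^2},\qquad\mathcal T=\sum_j\mathbb E\big((|\Delta_j|-\Lambda)^+\big)^2.\tag{6}$$

*If $f$ is linear, (6) also holds with $\mathcal T=\sum_{j:\,\mathbb E\Delta_j^2>\Lambda^2}\mathbb E\Delta_j^2$.*

*Proof.* For the first claim, let $\hat\Delta_j$ be $\Delta_j$ clipped to $[-\Lambda,\Lambda]$. For the second, let $\hat\Delta_j=\Delta_j$ if $\mathbb E\Delta_j^2\le\Lambda^2$, and $\hat\Delta_j=0$ otherwise. In both cases $\mathcal T=\mathbb E\|\Delta-\hat\Delta\|^2$.

Put $Y=G+\Delta$. Since $G+V=(\mathbf I+\mathbf B)U$ and $Y+V=(\mathbf I+\mathbf B)U+f(U)$, the vector $U$ can be recovered causally from either sum. So $(W^i,V^i)$, $(G^i,V^i)$ and $(Y^i,V^i)$ generate the same $\sigma$-field $\mathcal F_i$, and $\Delta=\Delta(Y,V)$ is a strictly causal function of $(Y,V)$. Define a strictly causal map $m$ and a vector $\delta$ by

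$$m_i(Y,V)=\mathbb E[(\mathbf A\Delta)_i\mid\mathcal F_{i-1}],\qquad\delta=\mathbf L^{-1}\big(\mathbf A\Delta-m(Y,V)\big).$$

Let $q(v|y)$ be the density in $v$ under which

$$\mathbf L^{-1}\big(v-\mathbf Ay+m(y,v)\big)\tag{7}$$

is standard normal. It is a product of Gaussian kernels $q_i(v_i|y,v^{i-1})$. At $(Y,V)$, the vector (7) equals $\xi-\delta$. Put

$$\mathcal D_i=\mathbb E\,D\big(\mathcal P_{V_i|Y,V^{i-1}}\,\big\|\,q_i(\cdot|Y,V^{i-1})\big),\qquad\mathcal D=\sum_i\mathcal D_i .$$

Then

$$\begin{aligned}
h(Y)&\overset{(a)}=h(G)+h(V|G)-h(V|Y)\\
&\overset{(b)}=h(G)+\tfrac n2-\tfrac12\mathbb E\|\xi-\delta\|^2+\mathcal D\\
&\overset{(c)}=h(G)+\mathbb E\langle\Delta,\mathbf A^T\mathbf L^{-T}\xi\rangle+\mathcal D-\tfrac12\mathbb E\|\delta\|^2\\
&\overset{(d)}=h(G)+\mathbb E\langle\Delta,\mathbf K_g^{-1}G\rangle+\mathcal D-\tfrac12\mathbb E\|\delta\|^2 .
\end{aligned}\tag{8}$$

(a) holds because $(G,V)\mapsto(Y,V)$ is a strictly causal shift, and so preserves volume. Both $h(Y)$ and $h(V|Y)$ are bounded above and their sum is finite, so both are finite.

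(b) uses $h(V|Y)=-\mathbb E\log q(V|Y)-\mathcal D$.

(c) holds because $(\mathbf L^{-1}m)_i$ is $\mathcal F_{i-1}$-measurable and $\xi_i$ is independent of $\mathcal F_{i-1}$.

For (d), differentiate the Gaussian identity $\log p(v|g)=\log p(g,v)-\log p(g)$ in $g$ to get

$$\mathbf A^T\mathbf L^{-T}\xi=\mathbf K_g^{-1}G-(\mathbf I+\mathbf B)^{-T}\mathbf K_w^{-1}W .$$

The last vector has cross-covariance $(\mathbf I+\mathbf B)^{-T}$ with $U$, which is upper triangular. Its $i$th entry is therefore independent of $U^{i-1}$ and orthogonal to $\Delta_i$.

It remains to compare the last two terms of (8). Put $\eta_i=\mathcal D_i+\frac12\mathbb E\delta_i^2$ and $\eta=\sum_i\eta_i$. We use the following lemma, proved in Appendix C.

**Lemma 5.** *For $0\le l<j\le n$, we have $\ \mathbb E\operatorname{Var}(\hat\Delta_j|\mathcal F_l)\lesssim\Lambda^2\sum_{i=l+1}^j\eta_i$.*

For $j\le i$, the entry $\Delta_j$ is $\mathcal F_{i-1}$-measurable. Hence

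$$(\mathbf L\delta)_i=\sum_{k\ge1}A_{i,i+k}\big(\Delta_{i+k}-\mathbb E[\Delta_{i+k}|\mathcal F_{i-1}]\big).$$

Minkowski's inequality and Lemma 5 give

$$\begin{aligned}
\big(\mathbb E\|\mathbf L\delta\|^2\big)^{1/2}&\le\sum_{k\ge1}\max_i|A_{i,i+k}|\Big(\sum_i\mathbb E\operatorname{Var}(\Delta_{i+k}|\mathcal F_{i-1})\Big)^{1/2}\\
&\lesssim\sum_{k\ge1}\max_i|A_{i,i+k}|\Big(\Lambda\sqrt{(k+1)\eta}+\sqrt{\mathcal T}\Big).
\end{aligned}$$

By (5), $\mathbb E\|\delta\|^2\lesssim\sigma^{-2}\|\mathbf A\|_*^2(\Lambda^2\eta+\mathcal T)$. For small enough $c_0$ this yields

$$\mathbb E\|\delta\|^2\le\eta+\mathcal T/\Lambda^2=\mathcal D+\tfrac12\mathbb E\|\delta\|^2+\mathcal T/\Lambda^2 .$$

Substituting in (8) proves (6). ∎

**Remark 1.** Theorem 1 says that the output entropy lies above its tangent at the linear encoder, for every strictly causal perturbation of amplitude at most $\Lambda$. The perturbation may be discontinuous and may have unlimited memory.

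Now suppose $\operatorname{tr}(\mathbf B\mathbf K_u\mathbf B^T)<nP$. Water-filling against $G$ gives the linear scheme the rate (cf. [9], [10])

$$R_n(\mathbf B)=\frac1{2n}\log\frac{\det\max\{\lambda,\mathbf K_g\}}{\det\mathbf K_g},\qquad\operatorname{tr}(\lambda\mathbf I-\mathbf K_g)^+=nP-\operatorname{tr}(\mathbf B\mathbf K_u\mathbf B^T).$$

Put $\bar\lambda=\max\{\lambda,\|\mathbf K_g\|\}$. Let $\mathbf Q$ be the strictly lower triangular part of

$$\lambda^{-1}\mathbf K_w-\min\{\lambda,\mathbf K_g\}^{-1}(\mathbf K_w+\mathbf B\mathbf K_u).\tag{9}$$

**Theorem 2.** *Assume (4), $\operatorname{tr}(\mathbf B\mathbf K_u\mathbf B^T)<nP$, $\Lambda^2\ge\max\{1,16\bar\lambda\}$ and $\Lambda\|\mathbf A\|_*\le c_0\sigma$. Then*

$$C_{fb,n}^{noise}\le R_n(\mathbf B)+2\sqrt{\kappa P/n}\,\|\mathbf Q\|_F+3e^{-\Lambda^2/(16\bar\lambda)} .$$

*The same bound holds for $C_n^{lin}$ without the last term.*

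*Proof.* Take any encoder and put $\Delta=X-\mathbf BU$, so that $Y=G+\Delta$. Let $\mathbf J=\max\{\lambda,\mathbf K_g\}^{-1}$ and $\zeta\sim N(0,\bar\lambda)$. For convex functions $\rho_j$ chosen below, put

$$\Theta=\sum_j\big(\log\mathbb Ee^{\rho_j(\zeta)}-\mathbb E\rho_j(Y_j)\big).$$

Then

$$\begin{aligned}
h(Y)&\overset{(a)}\le\tfrac12\log\det(2\pi\mathbf J^{-1})+\tfrac12\mathbb E\,Y^T\mathbf JY+\Theta\\
&\overset{(b)}\le\tfrac12\log\det(2\pi\mathbf J^{-1})+\tfrac12\operatorname{tr}(\mathbf J\mathbf K_g)+\mathbb E\langle\Delta,\mathbf JG\rangle+\tfrac1{2\lambda}\mathbb E\|\Delta\|^2+\Theta\\
&\overset{(c)}\le\tfrac12\log\det(2\pi e\mathbf J^{-1})+\mathbb E\langle\Delta,\mathbf JG-\lambda^{-1}\mathbf BU\rangle+\Theta .
\end{aligned}$$

(a) is Gibbs' inequality for the law $N(0,\mathbf J^{-1})$ reweighted by $\exp\sum_j\rho_j(y_j)$. This weight is convex and $\mathbf J^{-1}\le\bar\lambda\mathbf I$. By Jensen's inequality, the normalizing constant is therefore at most $\prod_j\mathbb Ee^{\rho_j(\zeta)}$.

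(b) uses $\mathbf J\le\lambda^{-1}\mathbf I$.

(c) uses the power constraint $\mathbb E\|\Delta\|^2+2\mathbb E\langle\Delta,\mathbf BU\rangle\le\operatorname{tr}(\lambda\mathbf I-\mathbf K_g)^+$ and the identity $\mathbf J\mathbf K_g+\lambda^{-1}(\lambda\mathbf I-\mathbf K_g)^+=\mathbf I$.

Next, apply Theorem 1 conditionally on $M$ and average. With $\Psi=(\mathbf J-\mathbf K_g^{-1})G-\lambda^{-1}\mathbf BU$, we get

$$I(M;Y)\le nR_n(\mathbf B)+\mathbb E\langle\Delta,\Psi\rangle+\Theta+\mathcal T/\Lambda^2.\tag{10}$$

Since $1/\max\{\lambda,x\}+1/\min\{\lambda,x\}=1/\lambda+1/x$, the matrix $\mathbb E\,\Psi U^T$ equals (9). Hence $\sum_i\mathbb E\big(\mathbb E[\Psi_i|M,U^{i-1}]\big)^2\le\kappa\|\mathbf Q\|_F^2$. Also $\mathbb E\|\Delta\|^2\le4nP$. By the Cauchy–Schwarz inequality,

$$\mathbb E\langle\Delta,\Psi\rangle\le2\sqrt{\kappa nP}\,\|\mathbf Q\|_F .$$

For a general encoder, take $\rho_j(y)=\rho(y)=2\Lambda^{-2}\big((|y|-\Lambda/2)^+\big)^2$. Since $\Delta=Y-G$, we have $\mathcal T/\Lambda^2\le\sum_j\big(\mathbb E\rho(Y_j)+\mathbb E\rho(G_j)\big)$. Both $\mathbb E\rho(G_j)$ and $\log\mathbb Ee^{\rho(\zeta)}$ are at most

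$$\mathbb Ee^{\rho(\zeta)}-1\le\mathbb E\big[e^{\zeta^2/(4\bar\lambda)};\,|\zeta|>\Lambda/2\big]\le\sqrt2\,e^{-\Lambda^2/(16\bar\lambda)} .$$

Thus $\Theta+\mathcal T/\Lambda^2\le3ne^{-\Lambda^2/(16\bar\lambda)}$, which proves the first claim.

For a linear encoder $X=S+\mathbf B'U$, apply the second part of Theorem 1 to $\Delta^0=(\mathbf B'-\mathbf B)U$. The independent summand $S$ changes neither $h(Y|S)$ nor the linear term in (6). So (10) holds with $\mathcal T=\sum_{j:\,v_j>\Lambda^2}v_j$, where $v_j=\mathbb E(\Delta_j^0)^2$.

Take $\rho_j(y)=4y^2/\Lambda^2$ if $v_j>\Lambda^2$, and $\rho_j=0$ otherwise. When $v_j>\Lambda^2$, we have $\mathbb EY_j^2\ge(\sqrt{v_j}-\sqrt{\bar\lambda})^2\ge v_j/2$. Such an index contributes at most $\frac12\log2-v_j/\Lambda^2<0$ to $\Theta+\mathcal T/\Lambda^2$. The other indices contribute zero. ∎

## IV. Matching Bounds on the Capacity

We now pass to stationary noises. We first construct a filter for which the term containing $\mathbf Q$ vanishes in the limit, and deduce the right half of (2). We then prove the left half and compare the result with (1).

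**Assumptions.** The noises are stationary, and $\mathbb S_v=\sigma^2\mathbb S_0$ with $\sigma\ge1$. The spectra $\mathbb S_w$ and $\mathbb S_0$ are strictly positive and belong to $\mathcal H^\nu$ for some $\nu>1$. The power satisfies $P\ge P_0$ for a fixed $P_0>0$.

We may take $\nu<3/2$. From here on, constants depend only on $\mathbb S_w,\mathbb S_0,\nu$ and $P_0$. "Large $P\sigma^2$" means that $P\sigma^2$ exceeds such a constant.

Call a continuous strictly causal filter $\mathbb B$ *admissible* if $\int|\mathbb B|^2\mathbb S_u<P$. For such a filter put $\mathbb S_g=|1+\mathbb B|^2\mathbb S_w+|\mathbb B|^2\mathbb S_v$ and

$$R(\mathbb B)=\frac12\int\log\frac{\max\{\lambda,\mathbb S_g\}}{\mathbb S_g},\qquad\int(\lambda-\mathbb S_g)^+=P-\int|\mathbb B|^2\mathbb S_u .$$

Define $C^{lin}=\sup R(\mathbb B)$ over admissible filters. Let $\mu=\min\{\lambda,\mathbb S_g\}$, and let $\mathbb H$ be the minimum-phase factor with $|\mathbb H|^2=\mu/\mathbb S_0$. Set

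$$\mathbb F=(1+\bar{\mathbb B})\mathbb S_w-(\mathbb S_g-\lambda)^+,\qquad\Phi(\mathbb B)=\frac1{\lambda\sigma^2}\,\mathbb H\,[\bar{\mathbb H}\,\mathbb F]_+ .\tag{11}$$

The next lemma is proved in Appendix D.

**Lemma 6.** *Under the Assumptions and for large $P\sigma^2$, the map $\Phi$ has an admissible fixed point $\mathbb B^*$ with $\|\mathbb B^*\|_\nu\lesssim1/(P\sigma^2)$, $\|\mathbb B^*\|_\infty\le1/(2\sigma)$ and $\lambda\asymp P$. It satisfies*

$$\big[\lambda^{-1}\mathbb S_w-(\mathbb S_w+\mathbb B^*\mathbb S_u)/\mu\big]_+=0.\tag{12}$$

**Theorem 3.** *Under the Assumptions there is $c_1>0$ such that, for large $P\sigma^2$, we have $C^{lin}=R(\mathbb B^*)=\lim_nC_n^{lin}$ and*

$$C^{lin}\le C_{fb}^{noise}\le C^{lin}+3e^{-c_1P\sigma^2}.$$

*Proof.* For admissible $\mathbb B$, take $\mathbf B_n=T_n(\mathbb B)$. Then $\mathbf K_{g,n}\sim\mathbb S_g$. These matrices are uniformly positive definite, because $\|(\mathbf I+\mathbf B_n)^Tx\|^2+\|\mathbf B_n^Tx\|^2\ge\|x\|^2/2$. The function $x\mapsto\int(x-\mathbb S_g)^+$ is strictly increasing where it is positive, so the n-block water levels $\lambda_n$ converge to $\lambda$. It follows that $R_n(\mathbf B_n)\to R(\mathbb B)$. With Lemma 1,

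$$R(\mathbb B^*)\le C^{lin}\le\liminf_nC_n^{lin}\le C_{fb}^{noise}.\tag{13}$$

Now take $\mathbb B=\mathbb B^*$, so that (4) holds. The matrices (9) are related by $\sim$ to the function inside the brackets in (12). Hence $\|\mathbf Q_n\|_F^2=o(n)$.

We next bound $\|\mathbf A_n\|_*$. Apply Lemma 4 to the direct sum of all the matrices $\mathbf K_{w,n}$, extended by the identity to negative indices. This gives $\sup_n\|\mathbf K_{w,n}^{-1}\|_*<\infty$. By Lemma 6,

$$\|\mathbf K_{g,n}-\mathbf K_{w,n}\|_*\lesssim\frac1{P\sigma^2}+\frac{\sigma^2}{(P\sigma^2)^2}\lesssim\frac1{P\sigma^2}.\tag{14}$$

A Neumann series now gives $\|\mathbf K_{g,n}^{-1}\|_*\lesssim1$, and so

$$\|\mathbf A_n\|_*\le\|\mathbf K_{v,n}\|_*\,\|\mathbf B_n^T\|_*\,\|\mathbf K_{g,n}^{-1}\|_*\lesssim1/P .$$

For large $n$ we also have $\bar\lambda_n\lesssim P$. Thus, for large $P\sigma^2$, Theorem 2 applies with $\Lambda$ equal to a small constant times $P\sigma$. For this choice $\Lambda^2/(16\bar\lambda_n)\ge c_1P\sigma^2$. Letting $n\to\infty$ gives

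$$\limsup_nC_n^{lin}\le R(\mathbb B^*),\qquad C_{fb}^{noise}\le R(\mathbb B^*)+3e^{-c_1P\sigma^2}.$$

Together with (13), this proves the theorem. ∎

The next result shows that the order of the exponent cannot be improved.

**Theorem 4.** *Under the Assumptions, suppose that $\mathbb S_w$ is not constant and that $P_0+\int\mathbb S_w>\max\mathbb S_w$. There is $c_2>0$ such that, for large $P\sigma^2$,*

$$C_{fb}^{noise}\ge C^{lin}+e^{-c_2P\sigma^2}.$$

*Proof.* We add rare, large, one-bit pulses to the optimal linear scheme. Take $\mathbf B=T_n(\mathbb B^*)$ with $n$ large. By the hypothesis and (14), $\lambda_n-\|\mathbf K_g\|$ is bounded below by a positive constant.

Choose $k\ge1$ with $r_k=\mathbb EW_1W_{1+k}\ne0$. Let $\chi_i=\operatorname{sgn}(r_kU_{i-k})$ for $i>k$, and $\chi_i=1$ for $i\le k$. For $i>k$,

$$w:=\mathbb E\chi_iW_i=|r_k|\sqrt{2/(\pi\mathbb EU_1^2)}\asymp1/\sigma .$$

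Put $a=5\lambda/w$ and $p=e^{-2a^2/\lambda}$. Then $a\asymp P\sigma$ and $\log(1/p)\asymp P\sigma^2$. Let $\theta_i$ be independent Bernoulli($p$) variables, take $M=(S,\theta)$, and send

$$X_i=S_i+(\mathbf BU)_i+a\theta_i\chi_i .$$

The pulses add the power $\varepsilon=pa^2+\frac{2pa}n\sum_i\mathbb E\chi_i(\mathbf BU)_i$. This tends to zero as $P\sigma^2\to\infty$, uniformly in $n$. Hence $\lambda'=\lambda_n-\varepsilon$ exceeds $\|\mathbf K_g\|$ and lies in $[\lambda/2,5\lambda/4]$. Take $S\sim N(0,\lambda'\mathbf I-\mathbf K_g)$, independent of $\theta$. The total power is then exactly $P$.

The output is $Y_i=Y_i^0+a\theta_i\chi_i$, where $Y^0=S+G\sim N(0,\lambda'\mathbf I)$ is independent of $\theta$. Thus

$$\tfrac1n\mathbb E\|Y\|^2=\lambda'+\varepsilon+2paw(1-k/n).$$

Let $\varphi$ be the density of $Y^0$. A union bound over the signs of the pulses shows that the density of $Y$ is at most

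$$\varphi(y)\prod_i\ell(y_i),\qquad\ell(x)=1-p+2pe^{-a^2/(2\lambda')}\cosh(ax/\lambda').$$

Given $\theta_i=0$, the mean of $\ell(Y_i)$ is $1+p$. Given $\theta_i=1$, it is at most $1+2pe^{a^2/\lambda'}\le3$. Hence $\mathbb E\log\ell(Y_i)\le\mathbb E\ell(Y_i)-1\le3p$, and

$$\begin{aligned}
\tfrac1nh(Y)&\ge\tfrac12\log(2\pi e\lambda')+\frac\varepsilon{2\lambda'}+\frac{paw}{\lambda'}(1-k/n)-3p\\
&\overset{(a)}\ge\tfrac12\log(2\pi e\lambda_n)+4p(1-k/n)-3p ,
\end{aligned}$$

where (a) uses the concavity of the logarithm and $aw\ge4\lambda'$.

Given $\theta$, the pulse vector takes at most $2^{\sum_i\theta_i}$ values. So $h(Y|S,\theta)\le h(G)+np\log2$. Subtract, let $n\to\infty$, and use Lemma 1 to obtain

$$C_{fb}^{noise}\ge R(\mathbb B^*)+(1-\log2)\,p .$$

Since $R(\mathbb B^*)=C^{lin}$, the claim follows. ∎

**Remark 2.** A pulse of height $a$ gains order $a/(P\sigma)$ nats through its correlation with the noise, and it costs at most one bit. It therefore pays off at heights of order $P\sigma$. An output of variance about $P$ can absorb such pulses only at a frequency $e^{-\Theta(P\sigma^2)}$. Theorem 3 shows that no other nonlinear method improves this order.

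To expand the capacity, put $\mu_0=\min\{\lambda_0,\mathbb S_w\}$. Let $\mathbb H_0$ be the minimum-phase factor of $\mu_0/\mathbb S_0$, and define

$$\gamma=\int\big|[\bar{\mathbb H}_0\,\mu_0]_+\big|^2 .$$

This number does not depend on $\sigma$. It does not depend on $P$ once $\lambda_0\ge\max\mathbb S_w$. The following corollary is proved in Appendix E.

**Corollary 1.** *Under the Assumptions and for large $P\sigma^2$,*

$$C_{fb}^{noise}=C_0+\frac{\gamma}{2\lambda_0^2\sigma^2}+O\Big(\frac1{P^3\sigma^4}\Big).$$

*If $\mathbb S_w$ is not constant, then*

$$C_{fb}^{noise}-C_0\asymp\frac1{P^2\sigma^2},\qquad\bar C_{fb}^{noise}-C_{fb}^{noise}\gtrsim\frac1{P\sigma^2}.$$

**Remark 3.** For nonwhite noise in this regime, the bound of Theorem 3 is thus strictly below (1), and the conjecture of [1] fails. At high power, (1) overstates the feedback gain by a factor of order at least $P$.

## V. The Moving Average Channel

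We illustrate the results on the channel used in the simulations of [1]. Let $\mathbb S_w=|1+\alpha e^{i\theta}|^2$ with $0<|\alpha|<1$, and let the feedback noise be white with variance $\sigma^2\ge1$. For $P>2|\alpha|$ we have $\lambda_0=P+1+\alpha^2$ and $C_0=\frac12\log\lambda_0$.

**Corollary 2.** *For this channel, fix $P_0>2|\alpha|$ and let $P\ge P_0$. For large $P\sigma^2$,*

$$C_{fb}^{noise}=\frac12\log\frac{\lambda_0+\sqrt{\lambda_0^2+4\alpha^2/\sigma^2}}2+e^{-\Theta(P\sigma^2)},\qquad\bar C_{fb}^{noise}=\frac12\log\Big(\lambda_0+\frac{\alpha^2}{\sigma^2}\Big).$$

*Proof.* At $\mathbb B^*$ we have $\lambda>\mathbb S_g$ everywhere. Hence $|\mathbb H|^2=\mathbb S_g$ and $\lambda=\lambda_0+2\int\mathbb B^*\mathbb S_w$. Let $h_0$ be the constant coefficient of $\mathbb H$, so that $h_0^2=\exp\int\log\mathbb S_g$. Since $\bar{\mathbb H}(1+\bar{\mathbb B}^*)$ is anticausal, (11) becomes

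$$\mathbb B^*=\frac{\alpha h_0}{\lambda\sigma^2}\,e^{i\theta}\,\mathbb H .$$

With $x=\alpha^2h_0^2/(\lambda^2\sigma^2)$, this gives $|\mathbb B^*|^2\sigma^2=x\mathbb S_g$ and $\int\mathbb B^*\mathbb S_w=x\lambda$.

The first relation yields $(1-x)\mathbb S_g=|1+\mathbb B^*|^2\mathbb S_w$. Both $\log|1+\mathbb B^*|$ and $\log\mathbb S_w$ integrate to zero, so $h_0^2=1/(1-x)$. The second relation yields $\lambda_0=\lambda(1-2x)$. Therefore $y=e^{2R(\mathbb B^*)}=\lambda/h_0^2=\lambda(1-x)$ satisfies

$$y-\lambda_0=\lambda x=\frac{\alpha^2}{\sigma^2y}.$$

Solving for $y$ and applying Theorems 3 and 4 proves the first formula.

For a feasible pair in (1), let $b_1$ be the first tap of $\mathbb B$. Then

$$\int(\mathbb S_s+|1+\mathbb B|^2\mathbb S_w)\le\lambda_0+2\alpha b_1-\sigma^2b_1^2\le\lambda_0+\alpha^2/\sigma^2 .$$

Jensen's inequality bounds $\bar C_{fb}^{noise}$ by the stated value. Equality holds for $\mathbb B=\alpha\sigma^{-2}e^{i\theta}$ and $\mathbb S_s=\lambda_0+\alpha^2/\sigma^2-|1+\mathbb B|^2\mathbb S_w$, which is nonnegative for large $P\sigma^2$. ∎

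For the values $\alpha=0.1$ and $P=10$ used in [1], the ratio of the gain allowed by (1) to the true gain tends to $\lambda_0=11.01$ as $\sigma\to\infty$.

## VI. Conclusion

Under the Assumptions of Section IV and for large $P\sigma^2$, the noisy feedback capacity equals the rate of one stationary linear filter up to an exponentially small term. For nonwhite noise it lies strictly below the Li–Elia bound. If the water level also lies above the whole noise spectrum, linear schemes are strictly suboptimal and the exponent has the exact order $P\sigma^2$. We leave open the constant in that exponent, and its order when water-filling leaves part of the band unused.

## VII. Appendix

### A. Proof of Lemma 1

Fano's inequality gives $C_{fb}^{noise}\le\liminf_nC_{fb,n}^{noise}$. It remains to show $C_{fb}^{noise}\ge C_{fb,n}^{noise}$ for each $n$.

Fix an n-block encoder with information density $\imath(m,y)$. Its mutual information is finite, since $h(Y|M)\ge h(Y|M,V)=h(W)$. Draw each codeword as $k$ independent copies $M_1,\dots,M_k$ of $M$. Use them on consecutive blocks, restarting the encoder in each block, and let $Y_{(b)}$ be the output of block $b$.

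A Gaussian process with a spectral density is mixing. The pairs $(M_b,Y_{(b)})$ are therefore stationary and ergodic, and $\frac1k\sum_b\imath(M_b,Y_{(b)})\to I(M;Y)$. For a codeword $M'$ that was not sent, $\mathbb E\exp\sum_b\imath(M_b',Y_{(b)})\le1$. By Markov's inequality and a union bound, threshold decoding has vanishing error at every rate below $I(M;Y)/n$.

By the law of large numbers, the codebook has average power at most $P+o(1)$ with probability tending to one. Fix a codebook with this property and small error, and append $o(k)$ idle blocks to meet the power constraint. ∎

### B. Proof of Lemma 2

Centering and whitening by the Cholesky factor preserve strict causality, so we may assume $\Gamma\sim N(0,\mathbf I)$. Then $\mathcal P_s$ has density $p_s(\omega)=\varphi(\omega-s(\omega))$, where $\varphi$ is the standard normal density. Write $u=s-t$ and $\mathsf H=\mathsf H(\mathcal P_s,\mathcal P_t)$.

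For the lower bound, put $F=1-e^{-\|u\|^2/8}$. Completing the square gives $\sqrt{p_sp_t}=(1-F)\,p_{(s+t)/2}$. Hence the mean of $F$ under $\mathcal P_{(s+t)/2}$ is $\mathsf H^2/2$. Since $(p_sp_t)^{1/4}$ lies between $\sqrt{p_s}$ and $\sqrt{p_t}$,

$$\sqrt{\mathbb E_{\mathcal P_s}F}\le\big\|\sqrt F\,(p_sp_t)^{1/4}\big\|_{L^2}+\mathsf H\le(1+2^{-1/2})\mathsf H .$$

The bound follows from $F\ge(1-e^{-1/8})\min\{1,\|u\|^2\}$.

For the upper bound, put $u_i'=u_i\mathbf 1\{\sum_{r\le i}u_r^2\le1\}$ and $t'=s-u'$. The map $t'$ is strictly causal, and

$$\mathsf H^2(\mathcal P_s,\mathcal P_{t'})\le D(\mathcal P_s\|\mathcal P_{t'})=\tfrac12\mathbb E_{\mathcal P_s}\|u'\|^2\le\beta/2 .$$

The densities $p_t$ and $p_{t'}$ agree on $\{\|u\|\le1\}$. By (3),

$$\mathsf H^2(\mathcal P_{t'},\mathcal P_t)\le2\mathcal P_{t'}(\|u\|>1)\le2\big(\sqrt\beta+\sqrt{\beta/2}\big)^2 .$$

The triangle inequality gives $\mathsf H^2\le10\beta$. ∎

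### C. Proof of Lemma 5

Constants here depend only on $\kappa$. Let $\mathcal W=\{l+1,\dots,j\}$ and $\eta_{\mathcal W}=\sum_{i\in\mathcal W}\eta_i$. We resample the feedback noise while keeping the output fixed, and show that $\Delta_j$ hardly changes.

*Step 1: a nearly exchangeable copy.* Let $\tilde\xi$ agree with $\xi$ up to time $l$ and have fresh independent standard normal entries afterwards. Put $\tilde V=\mathbf AG+\mathbf L\tilde\xi$, and define $V'$ recursively by

$$V'=\tilde V+m(Y,V)-m(Y,V').$$

The vectors $V$, $\tilde V$ and $V'$ agree up to time $l$. Write $m=m(Y,V)$, $m'=m(Y,V')$ and $\Delta'=\Delta(Y,V')$.

Let $\mathcal P$ be the law of $(Y,V^l,V_{\mathcal W},V'_{\mathcal W})$. Let $\mathcal Q$ have the same marginal for $(Y,V^l)$, with the last two components drawn independently from $\prod_{i\in\mathcal W}q_i$.

At $(Y,V')$, the vector (7) equals $\tilde\xi-\delta$. Given $(Y,V)$, its entries in $\mathcal W$ have law $N(-\delta_{\mathcal W},\mathbf I)$, whereas they are standard normal under the kernels $q_i$. The chain rule and the convexity of divergence give

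$$D(\mathcal P\|\mathcal Q)\le\sum_{i\in\mathcal W}\mathcal D_i+\tfrac12\mathbb E\|\delta_{\mathcal W}\|^2=\eta_{\mathcal W}.$$

Let $\mathcal P^{sw}$ be $\mathcal P$ with the last two components swapped. The law $\mathcal Q$ is invariant under this swap, so

$$\mathsf H^2(\mathcal P,\mathcal P^{sw})\le4\eta_{\mathcal W}.\tag{15}$$

This remains true after the outputs later than $j$ are dropped.

*Step 2: the two perturbations are close.* By (5), the vector $(G,V/\sigma,(\tilde V_i/\sigma)_{i>l})$ is the image of $(G,\xi,(\tilde\xi_i)_{i>l})$ under a linear map with bounded norm and bounded inverse. Hence $(G,V/\sigma,\tilde V/\sigma)_{\mathcal W}$ is regular given $\mathcal F_l$. Its conditional law is invariant under swapping $V$ and $\tilde V$.

By construction, $(Y,V,V')=(G,V,\tilde V)+s(Y,V,V')$ and $(Y,V',V)=(G,\tilde V,V)+t(Y,V',V)$, where

$$\begin{aligned}
s(y,v,v')&=\big(\Delta(y,v),\ 0,\ m(y,v)-m(y,v')\big),\\
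t(y,v,v')&=\big(\Delta(y,v'),\ m(y,v')-m(y,v),\ 0\big).
\end{aligned}$$

Both maps are strictly causal when the coordinates are ordered by time. Given $\mathcal F_l$, the two laws in (15), restricted to $\mathcal W$, are thus the laws $\mathcal P_s$ and $\mathcal P_t$ of Lemma 2. Their marginals on $\mathcal F_l$ agree, so the squared Hellinger distance is the mean of the conditional ones.

At $(Y,V,V')$ we have $s-t=(\Delta-\Delta',m-m',m-m')$. The lower bound of Lemma 2 gives

$$\mathbb E\min\big\{1,\ \|(\Delta-\Delta')_{\mathcal W}\|^2+\sigma^{-2}\|(m-m')_{\mathcal W}\|^2\big\}\lesssim\eta_{\mathcal W}.\tag{16}$$

*Step 3: passing to a Gaussian pair.* Define $U'$ and $\tilde U$ by

$$(\mathbf I+\mathbf B)U'+f(U')=Y+V',\qquad(\mathbf I+\mathbf B)\tilde U=G+\tilde V .$$

Then $\Delta'=f(U')$ and

$$U'=\tilde U+r,\qquad r=(\mathbf I+\mathbf B)^{-1}(\Delta-\Delta'+m-m').$$

The vector $\Delta-\Delta'+m-m'$ vanishes up to time $l$, and $(\mathbf I+\mathbf B)^{-1}$ is lower triangular with norm at most $2$. Since $\sigma\ge1$, (16) gives $\mathbb E\min\{1,\sigma^{-2}\|r_{\mathcal W}\|^2\}\lesssim\eta_{\mathcal W}$.

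The triple $(Y,V,V')$ is a causal function of $(G,U,U')$, so $r$ is a strictly causal function of $(G,U,U')$. By (4) and Step 2, the Gaussian vector $(G,U/\sigma,\tilde U/\sigma)_{\mathcal W}$ is regular given $\mathcal F_l$. Apply the upper bound of Lemma 2, given $\mathcal F_l$, to the shifts $(0,0,r)$ and $0$. It shows that the laws of $(G,U,U')$ and $(G,U,\tilde U)$ up to time $j$ are at squared Hellinger distance $\lesssim\eta_{\mathcal W}$. By (3) and (16),

$$\mathbb E\min\big\{1,(f_j(U)-f_j(\tilde U))^2\big\}\lesssim\eta_{\mathcal W}.\tag{17}$$

*Step 4: the variance bound.* Write $\hat\Delta_j=\hat f_j(U)$. Given $\mathcal F_l$, the pair $(U_{\mathcal W},\tilde U_{\mathcal W})/\sigma$ is regular and its two components have the same law. Lemma 3 gives

$$\mathbb E\operatorname{Var}(\hat\Delta_j|\mathcal F_l)\lesssim\mathbb E\big(\hat f_j(U)-\hat f_j(\tilde U)\big)^2 .$$

In the clipped case, the right side is at most $4\Lambda^2$ times the left side of (17).

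In the linear case, we may assume $\mathbb E\Delta_j^2\le\Lambda^2$. Then $f_j(U)-f_j(\tilde U)$ has the law of $\sqrt v\,N$, with $N$ standard normal and $v\le4\Lambda^2$. Since $\min\{1,vN^2\}\ge\frac v{4\Lambda^2}\min\{1,N^2\}$, (17) gives $v\lesssim\Lambda^2\eta_{\mathcal W}$. ∎

### D. Proof of Lemma 6

Let $\mathcal K$ be the set of strictly causal filters with $\|\mathbb B\|_\nu\le a/\sigma$. Choose the constant $a$ so small that $\|\mathbb B\|_\infty\le1/(2\sigma)$ and $\int|\mathbb B|^2\mathbb S_u\le P_0/2$ on $\mathcal K$. This set is convex, and it is compact in the uniform norm.

On $\mathcal K$ we have $\mathbb S_g\ge\mathbb S_w/4$, $\|\mathbb S_g\|_\nu\lesssim1$ and $P/2\le\lambda\le P+\int\mathbb S_g$. Thus $\lambda\asymp P$ and $\mu\asymp1$. The function $(\mathbb S_g-\lambda)^+$ vanishes unless $\lambda\lesssim1$, so property 3 of $\mathcal H^\nu$ bounds its norm. By properties 1 and 2, the functions

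$$\mathbb F,\qquad\mu=\mathbb S_g-(\mathbb S_g-\lambda)^+,\qquad g=\log(\mu/\mathbb S_0),\qquad\mathbb H^{\pm1}=\exp\big(\pm(\tfrac12g_0+[g]_+)\big)$$

all have norm $\lesssim1$. Hence $\|\Phi(\mathbb B)\|_\nu\lesssim1/(P\sigma^2)$. Since $P\sigma\ge\sqrt{P_0P\sigma^2}$, the map $\Phi$ sends $\mathcal K$ into itself for large $P\sigma^2$.

Because $1/\bar{\mathbb H}$ is anticausal, $\mathbb B'=\Phi(\mathbb B)$ solves the Wiener–Hopf equation

$$[\mathbb B'\mathbb S_v/\mu]_+=\lambda^{-1}[\mathbb F]_+.\tag{18}$$

The left side is a coercive operator on strictly causal $L^2$ functions. The data $\lambda,\mu,\mathbb F$ are continuous in $\mathbb B$ for the uniform norm, so $\Phi$ is continuous into $L^2$. On the compact set $\mathcal K$, the $L^2$ and uniform topologies coincide. Schauder's theorem gives a fixed point $\mathbb B^*$.

Finally, $(1+\bar{\mathbb B})(\mathbb S_w+\mathbb B\mathbb S_u)=\mathbb S_g+\mathbb B\mathbb S_v$ and $\mathbb S_g/\mu=1+(\mathbb S_g-\lambda)^+/\lambda$. Therefore

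$$(1+\bar{\mathbb B})\Big(\frac{\mathbb S_w}\lambda-\frac{\mathbb S_w+\mathbb B\mathbb S_u}\mu\Big)=\frac{\mathbb F}\lambda-1-\frac{\mathbb B\mathbb S_v}\mu .$$

At $\mathbb B^*$, the right side is anticausal by (18). So is $(1+\bar{\mathbb B}^*)^{-1}$, and (12) follows. ∎

### E. Proof of Corollary 1

Write $\mathbb B=\mathbb B^*$ and $\tau=1/(\lambda_0\sigma^2)$, and note that $\lambda_0\asymp P$. By Lemma 6, both $\|\mathbb S_g-\mathbb S_w\|_\infty$ and $\int|\mathbb B|^2\mathbb S_u$ are $O(\tau)$. The convex function $x\mapsto\int(x-\mathbb S_w)^+$ on $[0,\infty)$ vanishes at zero, so each of its chords with an endpoint at $\lambda_0$ has slope at least $P/\lambda_0$. Hence $\lambda=\lambda_0+O(\tau)$, and both $\mu$ and $\mathbb F$ equal $\mu_0+O(\tau)$ uniformly.

Let $b=\mathbb H_0[\bar{\mathbb H}_0\mu_0]_+$. It solves $[b\,\mathbb S_0/\mu_0]_+=[\mu_0]_+$, and $\gamma=\int|b|^2\mathbb S_0/\mu_0=\int b\mu_0$. Coercivity in (18) gives

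$$\|\mathbb B-\tau b\|_{L^2}=O(\tau^2).\tag{19}$$

We claim that

$$R(\mathbb B)-C_0=\frac1{\lambda_0}\int\mathbb B\mu_0-\frac12\int\frac{|\mathbb B|^2\mathbb S_v}{\mu_0}+O(\tau^2/\lambda_0).\tag{20}$$

If $\lambda_0\ge2\max\mathbb S_w$, then $\mu_0=\mathbb S_w$ and $\lambda=\lambda_0+2\int\mathbb B\mathbb S_w$. Since $\int\log|1+\mathbb B|=0$,

$$R(\mathbb B)-C_0=\frac12\log\frac\lambda{\lambda_0}-\frac12\int\log\Big(1+\frac{|\mathbb B|^2\mathbb S_v}{|1+\mathbb B|^2\mathbb S_w}\Big).$$

This gives (20), because $|\mathbb B|^2\mathbb S_v=O(\tau/\lambda_0)$.

Otherwise $\lambda_0\asymp1$. In that case write

$$R(\mathbb B)=\int\psi(\lambda,\mathbb S_g)+\frac{P-\int|\mathbb B|^2\mathbb S_u}{2\lambda},\qquad\psi(\lambda,x)=\tfrac12\big(\log\tfrac\lambda x\big)^+-\tfrac12\big(1-\tfrac x\lambda\big)^+ .$$

The gradient of $\psi$ is locally Lipschitz, and the $\lambda$-derivative of the whole expression vanishes at $\lambda=\lambda_0$, $\mathbb B=0$. Taylor's formula gives

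$$R(\mathbb B)-C_0=-\frac12\int\Big(\frac1{\mu_0}-\frac1{\lambda_0}\Big)\big(2\mathbb S_w\operatorname{Re}\mathbb B+|\mathbb B|^2\mathbb S_u\big)-\frac{\int|\mathbb B|^2\mathbb S_u}{2\lambda_0}+O(\tau^2).$$

Since $(1/\mu_0-1/\lambda_0)\mathbb S_w=1-\mu_0/\lambda_0$ and $\int\mathbb B=0$, this is again (20).

Substituting (19) in (20) gives $R(\mathbb B)-C_0=\gamma\tau/(2\lambda_0)+O(\tau^2/\lambda_0)$. The exponential term of Theorem 3 is absorbed in the error, which proves the expansion.

Now let $\mathbb S_w$ be nonconstant. Since $\lambda_0>\min\mathbb S_w$, the real function $\mu_0$ is nonconstant. Thus $[\mu_0]_+\ne0$, $b\ne0$ and $\gamma>0$. The function $b$ depends continuously on $\lambda_0$ in $L^2$ and does not change once $\lambda_0\ge\max\mathbb S_w$. Hence $\gamma\asymp1$, and the feedback gain has order $1/(P^2\sigma^2)$.

It remains to bound $\bar C_{fb}^{noise}$ from below. First let $P\ge P_1$, where $P_1$ is a large constant. Choose $k\ge1$ with $r_k=\mathbb EW_1W_{1+k}\ne0$ and put $\beta=r_k/\int\mathbb S_v$. In (1), use the filter $\beta e^{ik\theta}$ and

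$$\mathbb S_s=\lambda_0+r_k\beta-|1+\beta e^{ik\theta}|^2\mathbb S_w\ge0 .$$

This pair has power exactly $P$. It gives $\bar C_{fb}^{noise}-C_0\ge\frac12\log(1+r_k\beta/\lambda_0)\gtrsim1/(P\sigma^2)$. For $P_1$ large enough, this is at least twice the true gain.

Now let $P\le P_1$. In (1), use $\mathbb B$ and $\mathbb S_s=(\lambda-\mathbb S_g)^+$. The objective equals $\frac12\int\log\big(1+\mathbb S_s/(\mathbb S_g-|\mathbb B|^2\mathbb S_v)\big)$. By the convexity of $x\mapsto\log(1+\mathbb S_s/x)$ and (19),

$$\begin{aligned}
\bar C_{fb}^{noise}-R(\mathbb B)&\ge\frac12\int|\mathbb B|^2\mathbb S_v\Big(\frac1{\mathbb S_g}-\frac1\lambda\Big)^+\\
&=\frac\tau{2\lambda_0}\Big(\int|b|^2\mathbb S_0\Big(\frac1{\mathbb S_w}-\frac1{\lambda_0}\Big)^++O(\tau)\Big).
\end{aligned}$$

A nonzero causal $L^2$ function is nonzero almost everywhere, so the last integral is positive. It is continuous in $P$, and hence bounded away from zero on $[P_0,P_1]$. Theorem 3 now gives $\bar C_{fb}^{noise}-C_{fb}^{noise}\gtrsim1/(P\sigma^2)$ in this range as well. ∎
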